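# PARETO LIMITS AND SPEED OF CONVERGENCE IN BARRIER METHODS FOR MULTICRITERIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We study the convex multicriterial problem

$$\min_{v\in C} f(v),\qquad C=\{v\in\mathbb R^n \mid g(v)\le 0\}, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ have convex components, $f$ is bounded below, and $C$ is nonempty and bounded. The numbers $p\ge2$ and $m\ge1$ are fixed, while $n$ is arbitrary. The problem is *regular* if $g(v)<0$ for some $v$, and *polyhedral* if $f$ and $g$ are piecewise linear.

Vector inequalities, including strict ones, are read in every component. We put $q=p+m$ and $F=[f,g]$, and write $x=[y,z]\in\mathbb R^p\times\mathbb R^m$. The positive and negative parts of $x$ are $x_+,x_-\ge0$, and $\mathbf 1$ is a vector of ones.

**Definition 1.** We call $w\in\mathbb R^p$ a barrier vector if $f(v)<w$ has no solution in $C$. A point $u\in C$ is a Slater solution if $f(u)$ is a barrier vector. It is a Pareto solution, and $f(u)$ is a Pareto value, if $v\in C$ and $f(v)\le f(u)$ imply $f(v)=f(u)$.

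**Definition 2.** In this paper a forcing function is a convex, positively homogeneous function $P:\mathbb R^q\to[0,\infty)$ which vanishes exactly for $x\le0$. Such a function is nondecreasing. It is strict if $x\le x'$, $x\ne x'$ and $P(x)>0$ imply $P(x)<P(x')$.

Ilioi [5] asks for strictness, although his example $\|x_+\|$ is not strict, so we admit both kinds. His second algorithm extends the method of Morrison [7], with the tangent step of [6], to several criteria. We state it with subgradients.

**Algorithm.**

1. Choose $h>0$ and $w_0$ such that $f(v)\le w_0$ has no solution in $C$. Put $H=[h,0]$ and $k=0$.
2. Find a minimizer $u_k$ of $J(v,w_k)=P[f(v)-w_k,g(v)]$ over $\mathbb R^n$. If $J(u_k,w_k)=0$, stop.
3. Choose $a_k\in\partial P[f(u_k)-w_k,g(u_k)]$ such that $u_k$ minimizes $\langle a_k,F(\cdot)\rangle$, and put
$$w_{k+1}=w_k+\frac{J(u_k,w_k)}{\langle a_k,H\rangle}\,h. \tag{2}$$
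4. Increase $k$ by one and return to step 2.

For differentiable $P$, the vector $a_k$ is the gradient and (2) is the step of [5]. It is shown there that the limit points of $(u_k)$ are Slater solutions. A Slater solution may still be improvable in all criteria but one. We ask whether the choice of $P$ alone can guarantee Pareto solutions, and what this costs in speed.

Let $w^*$ be the first point of the half-line $w_0+\lambda h$, $\lambda\ge0$, for which $f(v)\le w^*$ is solvable in $C$. We write $w_k=w^*-t_kh$. A step from $w^*-th$ leads to a point $w^*-t_+h$.

**Definition 3.** $P$ has the *Pareto property* for $h$ if, for every regular problem and every run with direction $h$, the last point (if the run stops) or every limit point of $(u_k)$ is a Pareto solution. The algorithm is *superlinear* on a problem if $t_+=o(t)$.

All estimates of $t_+$ are meant for every $w^*$, as $t\to0$, and for all choices in steps 2 and 3. Their constants may depend on the problem, on $h$ and on $w^*$.

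Let $\varepsilon:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\varepsilon(0+)=0$. Our answer has three parts.

a) Fix $h$. Some forcing function has the Pareto property for $h$ and gives $t_+=O(t\varepsilon(t))$ on all regular polyhedral problems if and only if
$$\int_0^1\frac{\varepsilon(t)}{t}\,dt=\infty \tag{3}$$
(Theorems 2 and 3). Thus the rate $t/\log(1/t)$ is attainable, while $t/\log^2(1/t)$ and $t^2$ are not. For $p=2$, one function serves all directions.

b) For $p\ge3$, a function with the Pareto property for all directions cannot be superlinear for all directions on all regular polyhedral problems (Theorem 4). It can give an arbitrarily small linear ratio on all regular problems (Theorem 1).

c) Without regularity, no forcing function guarantees Pareto solutions (Theorem 5).

The obstacle goes back to Wierzbicki [10]: a continuous scalarizing function cannot be strictly increasing in each variable and have the ordering cone as a level set. Pareto limits are known for interior barrier methods built on a fixed strongly increasing function [4]. Here, however, $P$ becomes constant on the limiting set. Limits of Pareto values also need not be Pareto values [2].

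The interpretation of (2) as a Newton step, used in Lemma 1, is standard for level-set methods [1]. Theorem 2 builds three known devices into one homogeneous function: the augmented Tchebycheff scalarization [9], the exact penalty [11], and selection by a vanishing perturbation [3]. We know of no earlier form of the threshold (3) or of the distinction between two and three criteria.

From now on we translate $f$ so that $w^*=0$. The set $M=F(\mathbb R^n)+\mathbb R^q_+$ is convex, contains $0$, and contains no point $-tH$ with $t>0$. Put

$$\varphi(t)=\min_{x\in M}P(x+tH),\qquad \ell(t)=\varphi(t)/t. \tag{4}$$

For a step from $t>0$ with minimizer $u$ and subgradient $a$, we write $x_t=[y_t,z_t]=F(u)$ and $\pi=\langle a,H\rangle$.

**Lemma 1.** *The steps are well defined, $\ell$ is positive and nondecreasing, $0\le t_+<t$, and*

$$\langle a,x\rangle\ge\langle a,x_t\rangle=-\pi t_+\quad(x\in M), \tag{5}$$

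$$\varphi(s)\ge\pi(s-t_+)\quad(s\ge0),\qquad \ell(t)\le\pi\le2\ell(2t)-\ell(t). \tag{6}$$

*In an infinite run $t_k\to0$. As $t\to0$, the minimizers $u$ are bounded and their limit points satisfy $F(u)\le0$. If $\ell(0+)>0$, the algorithm is superlinear. If $\ell(0+)=0$, no run stops.*

**Proof.** The convex function $P\circ F$ has a nonempty bounded zero set, so all its level sets are bounded [8]. Since $P(F(v))\le P(F(v)+tH)$, minimizers exist, and they satisfy $P(F(u))\le\varphi(t)\le tP(H)$. This proves the assertion about limit points. The function $\varphi$ is convex and vanishes only at $0$, so $\ell$ is positive and nondecreasing.

The optimality condition for (4) provides $a$. Every subgradient satisfies $a\ge0$ and $\langle a,\cdot\rangle\le P$, with equality at $x_t+tH$. As $0\in M$, we have $\varphi(t)=\langle a,x_t\rangle+\pi t\le\pi t$. Now $t_+=t-\varphi(t)/\pi$ gives (5) and the first inequality in (6), with equality for $s=t$. Taking $s=2t$ gives the upper bound on $\pi$.

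In an infinite run, $\varphi(t_k)\le P(H)(t_k-t_{k+1})\to0$, so $t_k\to0$. If $\ell(0+)>0$, then $t_+/t=1-\ell(t)/\pi\to0$. If $t_+=0$ at some step, then (6) gives $\ell(0+)\ge\pi>0$. ∎

Let $\varphi_1$ be the function (4) for $P(x)=\|x_+\|_1$, and let $\nu=\lim_{t\to0}\varphi_1(t)/t$. Since $\langle\bar a,x\rangle\le\|x_+\|_1$ for $\bar a\in[0,1]^q$,

$$\nu\ge\langle\bar a,H\rangle\quad\text{whenever }\bar a\in[0,1]^q\text{ and }\langle\bar a,\cdot\rangle\ge0\text{ on }M. \tag{7}$$

A nonzero such $\bar a$ exists because $0$ is a boundary point of $M$. For a regular problem its first $p$ components cannot all vanish. Hence $\nu>0$ for regular problems.

We construct first a function which meets all the requirements of [5]. Fix $0<\beta<1$. Put $\theta(r)=\gamma(r)=r$ for $r\ge0$, and

$$\theta(r)=\frac{1-(1-r)^\beta}{\beta},\qquad\gamma(r)=e^r-1\qquad(r<0).$$

Define

$$\Theta[y,z]=\sum_i\theta(y^i)+\sum_j\gamma(z^j),\qquad P_\beta(x)=\inf\{s>0\mid\Theta(x/s)\le1\}.$$

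**Theorem 1.** *$P_\beta$ is a strict forcing function, continuously differentiable where it is positive, and it has the Pareto property for every $h>0$. On a regular problem, the whole sequence $f(u_k)$ converges to, or ends at, the unique maximizer $y^*$ of*

$$\sum_i(w^{*i}-y^i)^\beta\quad\text{subject to }y\in f(C),\ y\le w^*,$$

*and $\limsup_{t\to0}t_+/t\le\beta$.*

**Proof.** The function $\Theta$ is convex and $C^1$, has positive partial derivatives, and vanishes at $0$. Moreover $s\Theta(x/s)\to\|x_+\|_1$ as $s\to0$. Hence the gauge $P_\beta$ is a strict forcing function. If $s=P_\beta(x)>0$, then $\Theta(x/s)=1$, and convexity gives $\langle\nabla\Theta(x/s),x/s\rangle\ge1$. By the implicit function theorem $P_\beta$ is $C^1$ near $x$, and its gradient is a positive multiple of $\nabla\Theta(x/s)$.

Put $G(y)=\beta^{-1}\sum_i(y^i_-)^\beta$. For $r\ge0$ we have $r^\beta-s^\beta\le(s+r)^\beta-s^\beta\le r^\beta$. Thus the equation $\Theta(x/s)=1$ implies

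$$\|x_+\|_1=s^{1-\beta}G(y)+O(s),\qquad s=P_\beta(x)>0, \tag{8}$$

with a constant depending only on $p,m,\beta$.

On the compact convex set $\{y\le0\mid[y,0]\in M\}$, the function $G$ is strictly concave and strictly decreasing in each variable. So it has a unique maximizer $y^*$, which is a Pareto value. If $G(y^*)=0$, this set is $\{0\}$, and the assertion about $f(u_k)$ follows from Lemma 1.

Suppose $G(y^*)>0$. Fix $\tau>0$ and a point $\hat x\in M$ at which $\varphi_1(\tau)$ is attained. For $t<\tau$ put

$$x=(1-t/\tau)[y^*,0]+(t/\tau)\hat x\in M.$$

Then $\|(x+tH)_+\|_1\le t\varphi_1(\tau)/\tau$, and $x+tH\to[y^*,0]$ as $t\to0$. Apply (8) to $x+tH$, let $t\to0$, and then let $\tau\to0$. We obtain

$$\limsup_{t\to0}\ \varphi(t)^{1-\beta}/t\le\nu/G(y^*).$$

In particular $\ell(0+)=0$, so no run stops. On the other hand, (8) at $x_t+tH$ gives

$$\nu t\le\varphi(t)^{1-\beta}\big(G(y_t)+o(1)\big).$$

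Since $\nu>0$, it follows that $\liminf G(y_t)\ge G(y^*)$. By Lemma 1, $y_t\to y^*$.

For the rate we may assume $\ell(0+)=0$. Put $X=x_t+tH$, $s=\varphi(t)=o(t)$ and $A=\nabla\Theta(X/s)\in(0,1]^q$. For $r\ge0$ we have $r\theta'(-r)\le1-\beta\theta(-r)$ and $r\gamma'(-r)\le1$. Together with $\Theta(X/s)=1$, these inequalities give

$$\langle A,X\rangle\ge(1-\beta)\|X_+\|_1-qs\ge(1-\beta)\nu t-o(t).$$

By (5), every limit point of $A$ is nonnegative on $M$. So $\limsup\langle A,H\rangle\le\nu$ by (7). As $t-t_+=\langle A,X\rangle/\langle A,H\rangle$, the estimate follows. ∎

**Remark.** Every Pareto value $\bar y$ is obtained with any direction, by starting from $w_0=\bar y-h$. Thus on a regular problem the possible limit values are exactly the Pareto values.

With a nondifferentiable function adapted to $h$, the convergence can be made superlinear.

**Theorem 2.** *Assume (3) and let $h>0$. There is a forcing function with the Pareto property for $h$ for which the algorithm is superlinear on all regular problems, and $t_+=O(t\varepsilon(t))$ on all regular polyhedral problems. If $p=2$, one function has these properties for all $h>0$.*

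**Proof.** After rescaling the criteria, it suffices to find one function which works in two cases: $h=\mathbf 1$, and $p=2$ with arbitrary $h$. Define $U$ on $[0,\infty)$ by

$$U(0)=1,\qquad\frac{U'(r)}{U(r)}=\min\Big\{\frac1{p+r},\frac{\varepsilon(1/r)}r\Big\}.$$

The functions $U(r)/(p+r)$, $U(r)/r$ and $\varepsilon(1/r)$ are nonincreasing, so $U$ is concave. By (3), $U(r)\to\infty$. Also

$$\sigma(r):=rU'(r)/U(r)\le\varepsilon(1/r)\to0,$$

so $U(r)=o(r)$. Consider the convex set

$$B=\{y\in\mathbb R^p\mid y\le U(\|d\|_1)\mathbf 1-d\ \text{ for some }d\ge0\}.$$

It contains every $y\le\mathbf 1$. In its definition, $r=\|d\|_1$ satisfies $r\le pU(r)+\|y\|_1$, so $r=O(1+\|y\|_1)$. Hence $B$ is closed, and $\|y_+\|=o(\|y\|)$ as $y$ tends to infinity in $B$. Its gauge $Q$ therefore vanishes exactly for $y\le0$. We take

$$P[y,z]=Q(y)+\|z_+\|_1$$

and write $a=[a^y,a^z]$. Since $U$ is unbounded, a nonzero linear function which is bounded above on $B$ has only positive coefficients.

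Suppose first that $\ell(0+)>0$. By (5) and (6), a limit point $\bar a$ of $a$ is nonnegative on $M$ and has $\bar a^y\ne0$. As $\langle\bar a^y,\cdot\rangle\le1$ on $B$, we get $\bar a^y>0$. So $0$ is a Pareto value. Lemma 1 now gives Pareto solutions and superlinearity.

Suppose next that $\ell(0+)=0$. Then no run stops, and $a^y\to0$ by (6). Applying (5) to $F(v)$ with $g(v)<0$, we get $a^z\to0$. Since $a^z$ is a subgradient of $\|z_+\|_1$ at $z_t$, for small $t$ we have $z_t\le0$ and $\langle a^z,z_t\rangle=0$. Put $A=a^y/\|a^y\|_1$ and $\rho=\min_iA^i>0$. By (5),

$$\langle A,y\rangle\ge\langle A,y_t\rangle=-t_+\langle A,h\rangle\qquad(y\in f(C)). \tag{9}$$

Let $s=\varphi(t)=Q(y_t+th)$. The point $(y_t+th)/s$ maximizes $\langle A,\cdot\rangle$ on $B$, with value $1/\|a^y\|_1$. Therefore

$$y_t+th=s\big(U(r)\mathbf 1-d\big),\qquad d\ge0,\quad r=\|d\|_1, \tag{10}$$

where $d^i=0$ unless $A^i=\rho$, and $r$ maximizes $U(r)-\rho r$. This maximum tends to infinity. Hence $r\to\infty$ and $\rho=U'(r)\to0$.

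We claim that for small $t$,

$$\langle A,y_t\rangle\ge\rho\langle\mathbf 1,y_t\rangle. \tag{11}$$

If $h=\mathbf 1$, the vector $A-\rho\mathbf 1\ge0$ is supported on the largest components of $y_t$, by (10). These are nonnegative, because $y_t\in f(C)$ and $0$ is a barrier vector. If $p=2$, then $A-\rho\mathbf 1$ is $1-2\rho$ times a coordinate vector, say the $i$-th. If the index $i$ occurs for arbitrarily small $t$, passing to the limit in (9) gives $f^i\ge0$ on $C$. This proves (11) in both cases.

For $y\in f(C)$ with $y\le0$, (9) and (11) give

$$\rho\langle\mathbf 1,y\rangle\ge\langle A,y\rangle\ge\rho\langle\mathbf 1,y_t\rangle. \tag{12}$$

So every limit point of the minimizers minimizes $\sum_if^i$ on $\{F\le0\}$, and is a Pareto solution.

From (9), (10) and (11) we also obtain

$$t_+\langle A,h\rangle\le\rho sr+\rho t\|h\|_1,\qquad sU(r)(1-\sigma(r))=\langle A,y_t+th\rangle\le t\langle A,h\rangle.$$

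Here $\rho sr=\sigma(r)sU(r)$, and $\rho\le\sigma(r)$ for large $r$. Thus $t_+=O(t\varepsilon(1/r))=o(t)$.

It remains to prove the finer estimate. If $0$ is not a Pareto value, we are in the case $\ell(0+)=0$. By (12), $\langle\mathbf 1,y_t\rangle$ stays below a negative constant, so by (10) $sr$ stays above a positive constant. Since $s=o(t)$, we have $r\ge1/t$ for small $t$, and $t_+=O(t\varepsilon(t))$.

If $0$ is a Pareto value, the minimizers $[y_t,(z_t)_+]$ of (4) tend to $0$. For a polyhedral problem $M$ coincides with a cone near $0$, so for small $t$ twice such a minimizer lies in $M$. Then $\ell(2t)\le\ell(t)$, and (6) gives $t_+=0$. ∎

We turn to the converse statements. The counterexamples are built by enlarging a problem during the run, without disturbing the steps already made.

To a compact convex set $K\subset\mathbb R^q$ containing $0$ we associate the problem with $n=q$ and

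$$F(v)=v+2\operatorname{dist}_\infty(v,K)\,\mathbf 1.$$

If $\bar v\in K$ is nearest to $v$, then $F(v)\ge\bar v+\operatorname{dist}_\infty(v,K)\mathbf 1$. Hence this is a problem of type (1) with $M=K+\mathbb R^q_+$. It is polyhedral if $K$ is a polytope. We have $F(v)=v$ on $K$, and by (5) the minimizers lie in $K$ whenever $J>0$. We denote its function (4) by $\varphi_K$.

Split $x=(\xi,\zeta)$, where $\xi=(y^1,z^1)$ or, if $p\ge3$, possibly $\xi=(y^1,y^2)$. In both cases $\zeta$ includes $y^p$. Put $b=(0,-\mathbf 1)$ and $E=((1,1),0)$. Fix $\alpha\in\mathbb R^2$ with $\alpha>0$. For $\xi=(y^1,z^1)$ we also allow $\alpha=(0,1)$.

**Definition 4.** A test polytope is the convex hull of $0$, $b$ and finitely many points with $\langle\alpha,\xi\rangle>0$ and $\zeta\ge-\mathbf 1$. A point is *marked* if $\zeta\ge-\frac34\mathbf 1$.

The points $x\le0$ of a test polytope $K$ form the segment between $0$ and $b$. So $w_0=-h$ gives $w^*=0$ and $t_0=1$. All runs below start there. There is also a constant $c_K>0$ with $\|\xi\|_\infty\le c_K\langle\alpha,\xi\rangle$ on $K$.

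Given a run for $K$, suppose that

$$x'\ge(1-\eta)\tilde x-\eta t_kH,\qquad\tilde x\in K,\quad0\le\eta\le1. \tag{13}$$

For $i<k$ we have $t_k\le t_{i+1}$, so $\langle a_i,x'\rangle\ge-\pi_it_{i+1}$. Thus (5), which certifies the optimality of $u_i$, persists. *The first $k$ steps remain valid for $\operatorname{conv}(K\cup\{x'\})$.*

**Lemma 2.** *Let $K_0$ be a test polytope and $D$ a cube centred at $0$ containing $K_0$ and $H$. Suppose that for every test polytope $K$ with $K_0\subset K\subset D$, every infinite run for $K$ and every $N$, there are a test polytope $K'$ with $K\subset K'\subset D$ and a run for $K'$ which has the same first $N$ steps and a marked iterate after them. Then for some compact convex $K\supset K_0$, some run has a last point or a limit point which is not a Pareto solution.*

**Proof.** If a run for one of these polytopes stops, it does so at $w^*=0$. Then $u=0$ is an allowed last point, and $b$ dominates it.

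Otherwise apply the hypothesis repeatedly. At stage $l$, choose $N$ at least two beyond the preceding marked index and so large that $t_N<1/l$. Let $K$ be the closure of the union of the polytopes obtained. Every step is eventually fixed, and its inequality (5) passes to $K$. So we obtain an infinite run for $K$ with infinitely many marked iterates. Its barrier vectors tend to $0$, so again $w^*=0$.

The marked iterates have a marked limit point $x\le0$ in $K$. The objective coordinates of $x$ which belong to $\xi$ vanish. For $\alpha>0$ this follows from $\langle\alpha,\xi\rangle\ge0$. For $\xi=(y^1,z^1)$, the inequality $y^1<0$ would make $(x+b)/2$ admissible with all criteria negative. Hence $b$ dominates $x$. ∎

**Lemma 3.** *Suppose that, for the direction $h$, the algorithm is superlinear on all regular polyhedral problems. Let $\alpha>0$ and $\delta>0$, and let $K_0$ be a test polytope whose problem is regular. If*

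$$\varphi_{K_0}(s)\le\tfrac12\psi(s),\qquad\psi(s):=P\big(b+s(H-\delta E)\big), \tag{14}$$

*for arbitrarily small $s>0$, then $P$ does not have the Pareto property for $h$.*

**Proof.** Every set containing $K_0$ gives a regular problem, so it suffices to verify the hypothesis of Lemma 2. Take $K$, an infinite run and $N$ as there, and put $\varphi=\varphi_K$.

Fix $R>1$. Applying (6) to a step from $Rt$ gives $\varphi(t)\ge\ell(Rt)(t-o(t))$. Hence $\ell(Rt)/\ell(t)\to1$. Applying (6) to the step from $t_k$ gives $\ell(Rt_{k+1})\ge(1-1/R)\ell(t_k)$. Since $R$ is arbitrary,

$$\ell(2t_k)/\ell(t_{k+1})\to1. \tag{15}$$

Take a small $s$ satisfying (14). Choose $k\ge N$ with $t_{k+1}<s\le t_k$, and put $t=t_k$. The function $\psi$ is convex with $\psi(0)=0$, and $\varphi\le\varphi_{K_0}$. So by (15), as $s\to0$,

$$0<\ell(2t)\le(1+o(1))\ell(s)\le\big(\tfrac12+o(1)\big)\frac{\psi(s)}s\le\big(\tfrac12+o(1)\big)\frac{\psi(2t)}{2t}.$$

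Thus $\varphi(2t)<\psi(2t)$.

Let $\hat x=(\hat\xi,\hat\zeta)\in K$ attain $\varphi(2t)$. If $\|\hat\xi\|_\infty\le2\delta t$, then $\hat x\ge b-2\delta tE$, which gives $\varphi(2t)\ge\psi(2t)$. Therefore $\langle\alpha,\hat\xi\rangle>2\delta t/c_K$. It follows that for some $\eta\in(0,\frac12)$ independent of $s$, the point

$$x'=(\xi',\zeta')=(1-\eta)\frac{\hat x}2-\eta tH$$

has $\langle\alpha,\xi'\rangle>0$. For small $s$ it also has $\zeta'\ge-\frac23\mathbf 1$. So $K'=\operatorname{conv}(K\cup\{x'\})\subset D$ is a test polytope. By (13), the first $k$ steps remain valid for it.

Consider step $k$ for $K'$. By homogeneity and (15),

$$P(x'+tH)=(1-\eta)\varphi(2t)/2=(1-\eta+o(1))\varphi(t).$$

A point of $K'$ has the form $x=(1-\mu)x''+\mu x'$ with $x''\in K$ and $0\le\mu\le1$. Using the subgradient $a_k$ of the old run and $\hat x/2\in K$, we get

$$P(x+tH)\ge\langle a_k,x+tH\rangle\ge(1-\mu\eta)\varphi(t).$$

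For small $s$, every minimizer therefore has $\mu\ge\frac34$. Its $\zeta$ coordinates are at least $-\frac14-\frac34\cdot\frac23=-\frac34$, so it is marked. ∎

**Theorem 3.** *Let $h>0$. A forcing function $P$ does not have the Pareto property for $h$ in either of the following cases:*

*i) the integral in (3) converges, and $t_+=O(t\varepsilon(t))$ for this direction on all regular polyhedral problems;*

*ii) $P(x)\ge c\|x_+\|_1$ for some $c>0$ and all $x$.*

**Proof.** In both cases $\ell(0+)>0$ on every regular polyhedral problem. In case ii) this follows from $\nu>0$. In case i), at each point where $\varphi$ is differentiable we have $\pi=\varphi'(t)$, so

$$\frac{\ell'(t)}{\ell(t)}=\frac1{t-t_+}-\frac1t=O\Big(\frac{\varepsilon(t)}t\Big).$$

The locally Lipschitz function $\log\ell$ is therefore bounded near $0$. By Lemma 1, in both cases the algorithm is superlinear on these problems.

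Take $\xi=(y^1,z^1)$. For $\kappa>0$, let $L_\kappa$ be the convex hull of $0$, $b$ and the two points with $\zeta=-\mathbf 1$ and

$$\xi=(-h^1,2\kappa),\qquad\xi=(2h^1,-\kappa).$$

It is a test polytope for $\alpha=(\kappa,h^1)$, and the second point makes its problem regular. Hence $P(b+sH)\ge\varphi_{L_1}(s)\ge c_1s$ for some $c_1>0$. With $\delta=c_1/(2P(E))$, subadditivity gives $\psi(s)\ge c_1s/2$.

For small $s$, the point $x=(s(-h^1,2\kappa),-\mathbf 1)\in L_\kappa$ satisfies $x+sH\le2\kappa s\mathbf 1$. So $\varphi_{L_\kappa}(s)\le2\kappa sP(\mathbf 1)$. For $\kappa=c_1/(8P(\mathbf 1))$, Lemma 3 applies with $K_0=L_\kappa$. ∎

**Theorem 4.** *Let $p\ge3$, $h=(2,7,1,\dots,1)$ and $\tilde h=(7,2,1,\dots,1)$. If for both directions the algorithm is superlinear on all regular polyhedral problems, then $P$ fails to have the Pareto property for at least one of them.*

**Proof.** Take $\xi=(y^1,y^2)$ and $\delta=1$. Let $\psi,\tilde\psi$ be the functions in (14) for the two directions. Exchanging the first two criteria if necessary, we may assume $\tilde\psi(s)\le\psi(s)$ for arbitrarily small $s$.

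Let $K_0$ be the convex hull of $0$, $b$ and $((2,-13),-\mathbf 1)$. It is a test polytope for $\alpha=(7,1)$, and $b$ makes its problem regular. For $s\le1$ it contains $x=(s(1,-\frac{13}2),-\mathbf 1)$. With $\tilde H=[\tilde h,0]$ we have

$$x+sH\le\tfrac12\big(b+s(\tilde H-E)\big).$$

Indeed, both sides have $\xi=s(3,\frac12)$, and each remaining coordinate on the left is nonpositive and twice the one on the right. Hence $\varphi_{K_0}(s)\le\frac12\tilde\psi(s)\le\frac12\psi(s)$ for arbitrarily small $s$, and Lemma 3 applies. ∎

Finally, regularity cannot be omitted from Definition 3, whatever speed is accepted.

**Theorem 5.** *For every forcing function and every $h>0$, there are a problem (1), not required to be regular, and a run with a last point or a limit point which is not a Pareto solution.*

**Proof.** We use Lemma 2 with $\xi=(y^1,z^1)$, $\alpha=(0,1)$ and $K_0=\operatorname{conv}\{0,b\}$. Given $K$, an infinite run and $N$, choose $k\ge N$ with $t_k\|h\|_\infty\le\frac13$. Put $\tau=t_k/2$, and let $Z$ be the unit vector of the coordinate $z^1$. For $0\le\lambda\le1$ define

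$$x^\lambda=\tfrac12b-\tau H+\lambda Z,\qquad K^\lambda=\operatorname{conv}(K\cup\{x^\lambda\}),\qquad\varphi^\lambda(s)=\min_{x\in K^\lambda}P(x+sH).$$

For $\lambda>0$, $K^\lambda\subset D$ is a test polytope, and by (13) the first $k$ steps remain valid for it. Moreover $\varphi^\lambda\ge\varphi^0$ and $\varphi^\lambda(\tau)\le\lambda P(Z)$.

The points of $K^0$ with $z^1\le0$ lie in $\operatorname{conv}\{0,b,x^0\}$. Looking at $y^1$, we see that $x^0$ is the only point of $K^0$ with $x+\tau H\le0$, and that $\varphi^0(s)>0$ for $s>\tau$. The point $x^0$ has $\zeta\ge-\frac23\mathbf 1$. By compactness there is $\delta\in(0,\tau)$ such that every $x\in K^0$ with $P(x+\tau H)\le3\delta P(H)$ is marked. Choose $\lambda\in(0,1]$ with

$$\lambda P(Z)\le\delta\min\{P(H),\ \varphi^0(\tau+\delta)/t_k\}.$$

Continue the run for $K^\lambda$, and let $j\ge k$ be the last index with $t_j>\tau+\delta$. By (6),

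$$\pi_j\ge\varphi^0(\tau+\delta)/t_k,\qquad\pi_j(\tau-t_{j+1})\le\lambda P(Z).$$

Hence $|t_{j+1}-\tau|\le\delta$. The iterate $u_{j+1}$ is the sum of a point $x\in K^0$ and a nonnegative multiple of $Z$, and

$$P(x+\tau H)\le\varphi^\lambda(t_{j+1})+\delta P(H)\le\varphi^\lambda(\tau)+2\delta P(H)\le3\delta P(H).$$

So $x$, and with it $u_{j+1}$, is marked. ∎

**Remark.** If $P$ is strict and differentiable where it is positive, the failures in Theorems 3, 4 and 5 do not depend on the choices in step 2. Strictness gives $a>0$, so $\langle a,b\rangle<0$, and by (5) no run for a test polytope stops. All minimizers of one subproblem have the same gradient $a$, so $(w_k)$ is uniquely determined. If $i$ is the marked index of some stage in Lemma 2, every point $x'$ added later satisfies

$$\langle a_i,x'\rangle\ge-\pi_i(t_{i+1}+t_{i+2})/2.$$

This is (5) with a fixed positive margin, so no new minimizers appear at step $i$. Thus every run from $w_0=-h$ has a limit point which is not a Pareto solution.

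The function of Theorem 2 is neither strict nor differentiable. We have not determined whether every rate allowed by (3) can be attained with these two additional properties.
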